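# The Strategic Value of Reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

A world that answers a vector of forecasts by minimising a convex cost has two properties. Its response is *monotone*, and it is *reciprocal*: forecast $i$ moves outcome $j$ as much as forecast $j$ moves outcome $i$. Honest forecasting needs only the first. We ask what the second is worth to a forecaster who puts weight $\alpha$ on accuracy and $1-\alpha$ on a stake in the outcome. Under monotonicity alone, a rule that estimates no slope comes within a factor $2/(1+\sqrt\alpha)$ of the optimal loss, and no learner improves that factor uniformly in the dimension $d$. Reciprocity removes the barrier. In smooth worlds with a well-conditioned objective and unit total noise, minimax regret is $\Theta(\sqrt T)$ with reciprocity, in every dimension, and $\Theta(\min\{T,d+\sqrt{dT}\})$ without it. We also find the rate at every intermediate asymmetry. Finally, for linear responses given by normal matrices, we compute the limiting regret per round exactly. It vanishes if and only if the set of admissible eigenvalues has empty interior and does not separate the complex plane.

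## 1 Introduction

A congestion service forecasts every road in a city, and drivers react to the whole vector. *The Strategic Cost of Rationality* (Anonymous, 2027; below, SCR) shows that an honest forecaster needs only the level of this reaction, while a forecaster with a stake needs its slope. With one road the slope is a number. With $d$ roads it has $d^2$ entries, and there may be fewer than $d$ rounds in which to learn them.

SCR attributes both the learnability and the steerability of the world to rationality. Its vector model derives the response as the gradient of a convex function, but its regret rates use only the monotonicity of that gradient. We ask whether the remaining property, symmetry of the Jacobian, matters.

It decides whether the forecaster can reach its optimum in high dimension. Monotonicity concedes a sharp constant-factor approximation (Section 3). Symmetry lets one perturbed forecast stand in for $d$ of them (Section 4). Among normal linear worlds, what can replace symmetry is a topological property of the spectrum (Section 5).

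In short: *monotonicity lets a forecaster learn the world, and reciprocity lets it steer the world optimally in any dimension.*

**What is borrowed and what is added.** The model and objective are SCR's. Lemma 3.1 uses the coordinates of Minty (1962). Reading a gradient from one perturbation of an energy minimiser is the idea of Domke (2010) and Scellier & Bengio (2017). Our statistical lower bounds adapt the hypercube argument of Shamir (2013). Reducing adaptive queries to Krylov spaces is also an established method, and it is known that lacking a transpose can cost $\Omega(d)$ queries (Section 6). We add the sharp factor and a rule attaining it, the minimax rate jointly in horizon, dimension, noise and asymmetry, and the exact spectral formula with its dichotomy. All proofs are in the appendix.

Table 1: Regular worlds with total noise variance $\nu^2$.

| | rational | merely monotone |
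|---|---|---|
| honest regret (SCR, Theorem G.4) | $O(\log T)$ | $O(\log T)$ |
| best loss ratio, uniformly in $d$ | $1$ | $2/(1+\sqrt\alpha)$ |
| order of minimax strategic regret | $\min\{T,1+\nu\sqrt T\}$ | $\min\{T,d+\nu\sqrt{dT}\}$ |

## 2 Two halves of rationality

In round $t$ the learner publishes $p_t\in\mathbb R^d$ and observes
$$y_t=\mu-\Phi(p_t)+\eta_t,\qquad \eta_t\ \text{i.i.d. } N(0,\sigma^2I),\qquad \nu^2:=d\sigma^2 .$$
A *world* is a pair $(\mu,\Phi)$ with $|\mu|\le1$, where $\Phi$ is $L$-Lipschitz, vanishes at $0$, and is monotone: $\langle\Phi(p)-\Phi(p'),p-p'\rangle\ge0$. Both $\mu$ and $\Phi$ are unknown, and the learner may randomise.

With residual $r(p)=p+\Phi(p)-\mu$ and $\alpha\in(0,1)$, the loss and the strategic regret are
$$V(p)=\alpha|r(p)|^2+(1-\alpha)|\Phi(p)|^2,\qquad S_T=\sum_{t\le T}\mathbb E V(p_t)-T\min V .$$
The honest forecast is the root of $r$. A strategic forecast $p^S$ minimises $V$. Where the Jacobian $J=D\Phi$ exists,
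$$F:=\tfrac12\nabla V=\alpha r+J^\top b,\qquad b:=\alpha r+(1-\alpha)\Phi. \tag{2.1}$$

A world is *rational* if $\Phi$ is the gradient of a convex function, as for the cost minimiser of SCR's Proposition G.2. Then $J=J^\top$. In general we call $\sup_p\|J-J^\top\|$ the *asymmetry*.

Asymmetry arises when agents interact. Let agent $i$ choose $\lambda_i$ to minimise $\frac12G_{ii}\lambda_i^2+\lambda_i(\sum_{j\ne i}G_{ij}\lambda_j-p_i)$, with $G+G^\top\succ0$. The equilibrium response $\Phi(p)=G^{-1}p$ is monotone, but it is reciprocal only if $G$ is symmetric.

Fix $L\ge3$, $M\ge0$ and $m\in(0,\alpha]$. A world is *regular* if $J$ is $M$-Lipschitz in operator norm and
$$\langle F(p),p-p^S\rangle\ge m|p-p^S|^2\qquad\text{for }|p|\le2. \tag{2.2}$$
All linear worlds are regular, and (2.2) holds with a positive modulus whenever the curvature is small (Lemma A.1). Unless stated otherwise, constants depend only on $(\alpha,L,M,m)$.

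*How much can a strategic learner get from monotonicity alone?*

## 3 What monotonicity concedes

Put $\beta=\sqrt\alpha$. Define the *square-root forecast* $p^\circ$ by
$$\mathbb E[y\mid p^\circ]=\beta p^\circ+(1-\beta)\mu .$$
Given $\mu$, the outcomes at a forecast decide whether this equation holds there. So $p^\circ$ is self-certifying in SCR's sense.

**Lemma 3.1 (The square-root rule; Appendix B.1).** *In every world $p^\circ$ exists, is unique, and satisfies*
$$V(p^\circ)\le\frac{2}{1+\sqrt\alpha}\,\min V .$$

The comparison is with the global minimum, and $V$ need not be convex or differentiable. The factor is always below $2$. The honest forecast has no such guarantee: for $\Phi(p)=\gamma p$ its ratio tends to $1/\alpha$ as $\gamma\to\infty$.

**Theorem 3.2 (The factor is attained and is sharp; Appendix B.2).**

*(i) One learner has, in every world,*
$$\sum_{t\le T}\mathbb EV(p_t)\le\frac{2}{1+\sqrt\alpha}\,T\min V+CT^{2/3},$$
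*with $C=C(\alpha,L,\nu)$ independent of $d$. If $\mu$ is known, the last term improves to $C\sqrt T$.*

*(ii) Let $d$ be even. For every learner, even one that knows $\mu$ and faces no noise, some linear world has $\min V=\alpha(1-\alpha)/4$ and*
$$\sum_{t\le T}\mathbb EV(p_t)\ge\Big(\frac{2}{1+\sqrt\alpha}-\frac{8T}{d}\Big)\,T\min V .$$

When $1\ll T\ll d$, no exploration scheme has a better worst-case ratio than a rule that ignores slopes. The obstacle is visible in (2.1). Perturbing the forecast along $v$ reveals $Jv$, whereas the learner needs $J^\top b$.

*What changes when the two products coincide?*

## 4 What reciprocity adds

The vector $b(p)$ is determined by the mean outcomes at $p$ and at $0$. In a rational world the learner can add a small multiple of $b$ to its forecast, and the change in the outcome returns $Jb=J^\top b$. We call this step an *echo*. Echoes remain useful until the required accuracy falls below the asymmetry. After that the learner probes all $d$ directions. This policy is optimal up to constants.

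**Theorem 4.1 (Minimax regret at every asymmetry; Appendix C).** *For $d\ge2$, $T\ge1$, $\nu\ge0$ and $\delta\in[0,2L]$, the minimax strategic regret over regular worlds of asymmetry at most $\delta$ is*
$$\Theta\Big(\min\Big\{T,\ \ 1+\nu\sqrt T+\min\big\{\delta^2T,\ \nu\sqrt{dT}+\delta^2d\big\}\Big\}\Big).$$
*The lower bound already holds for linear worlds. The optimal learner publishes only forecasts of norm at most $3$.*

The cases $\delta=0$ and $\delta=2L$ give the last row of Table 1. Without noise, regret is bounded in rational worlds and grows to order $d$ in merely monotone ones. With noise, reciprocity saves a factor $\sqrt d$ even as $T\to\infty$. Asymmetry is harmless while $\delta^2\lesssim\nu/\sqrt T$.

*Can another property take the place of symmetry?*

## 5 Which worlds can be steered

Consider linear worlds $\Phi(p)=Ap$ with $A$ real and normal. Let the spectrum lie in a known, nonempty compact set $K\subset\{\operatorname{Re}z\ge0\}$ that is invariant under conjugation. Rational worlds correspond to $K\subset\mathbb R$.

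Let $R_T(K,\nu)$ be the supremum over $d$ of the minimax strategic regret in this class. Call $K$ *steerable* if $R_T(K,\nu)=o(T)$. Put
$$q(z)=\alpha|1+z|^2+(1-\alpha)|z|^2,\qquad f(z)=\frac{\alpha(1+\bar z)}{q(z)} .$$
Below, $g$ and $g_t$ range over polynomials with real coefficients.

**Theorem 5.1 (The spectral criterion; Appendix D).**

*(i) Without noise, at every horizon,*
$$R_T(K,0)=\inf_{g_1=0,\ \deg g_t\le t-2}\ \max_{z\in K}\ \sum_{t\le T}q(z)|g_t(z)-f(z)|^2 .$$

*(ii) For every $\nu\ge0$,*
$$\lim_{T\to\infty}\frac{R_T(K,\nu)}{T}=\Gamma(K):=\inf_g\max_{z\in K}q(z)|g(z)-f(z)|^2 .$$

*(iii) $K$ is steerable if and only if it has empty interior and $\mathbb C\setminus K$ is connected.*

*(iv) For the circle $|z-\gamma|=\rho$ with $0<\rho\le\gamma$,*
$$\Gamma=\frac{\alpha^2}{4}\left(\frac{1+\gamma-\rho}{\sqrt{q(\gamma-\rho)}}-\frac{1+\gamma+\rho}{\sqrt{q(\gamma+\rho)}}\right)^2 .$$

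Rational linear worlds are thus one case of a wider rule: a subset of the real line encloses nothing. A ring of markets, each spilling over into the next, has its eigenvalues on a circle. The class of normal worlds with that circle as spectral constraint is not steerable. Deleting an arbitrarily short open arc, together with its conjugate, makes it steerable.

## 6 Related work and limits

**Performative optimisation.** Perdomo et al. (2020) define performative optima. SCR's Theorem G.7 gives $O(\sqrt T)$ strategic regret for parametric vector worlds, with constants depending on the parametrisation, and a lower bound inherited from one dimension. The methods of Miller et al. (2021) and Jagadeesan et al. (2022) also have dimension-dependent guarantees. Du et al. (2026) use order $d$ perturbed deployments per gradient. For followers playing a game, Maheshwari et al. (2023) reach stationarity at rate $\tilde O(d/\sqrt T)$. In our setting, Theorem 4.1 determines when dependence on $d$ is necessary and how large it is.

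**Computation without a transpose.** Dereziński et al. (2026) prove that solving an orthogonal linear system takes $\Omega(d)$ forward products. Halikias et al. (2026) prove non-identifiability for least squares. Reductions to Krylov spaces appear in Chewi et al. (2024) and Shamir (2026).

The closest work to Theorem 5.1 is Chen et al. (2026). They derive query lower bounds for normal linear systems, up to a constant factor, from complex polynomial approximation. Here the linear system is the honest problem, which is always easy. The strategic target depends on $\bar z$, and we obtain its exact minimax value. Lemma A.2 is a version of the Krylov reduction that loses no factor as $d\to\infty$ and needs no normality.

**Limits.** The results concern the additive channel, a stationary world and SCR's quadratic stake. Theorem 4.1 needs regularity, and its learner is given the class parameters, including $\nu$ and $\delta$. We do not determine the best dimension-free ratio for rational worlds that violate (2.2); Theorem 3.2(i) bounds it above. For a general steerable $K$ with noise, we prove sublinear regret but give no rate.

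# Appendix

## A Two halves of rationality: tools

Put $B=3+2L$. Since $b=\alpha(p-\mu)+\Phi$, we have $|b(p)|\le B$ for $|p|\le2$.

**Lemma A.1.** *(i) $V$ has a minimiser, and every minimiser has norm at most $2$.*

*(ii) If $\Phi(p)=Ap$, then $V(p)-\min V=(p-p^S)^\top H(p-p^S)$, where*
$$H=\alpha(I+A)^\top(I+A)+(1-\alpha)A^\top A\succeq\alpha I,\qquad p^S=\alpha H^{-1}(I+A)^\top\mu .$$

*(iii) If $J$ is $M'$-Lipschitz with $M'B<\alpha$, then (2.2) holds with modulus $\alpha-M'B$.*

*Proof.* (i) Monotonicity gives $|p|\le|p+\Phi(p)|\le|r(p)|+1$, so $V$ is coercive. If $V(p)\le V(0)=\alpha|\mu|^2$, then $|r(p)|\le1$.

(ii) Expand the quadratic and use $A+A^\top\succeq0$.

(iii) Along a segment of velocity $v$ in the ball of radius $2$, $F$ is Lipschitz. Almost everywhere,
$$\langle\dot F,v\rangle=\alpha|v|^2+2\alpha\langle v,Jv\rangle+|Jv|^2+\langle b,\dot Jv\rangle\ge(\alpha-M'B)|v|^2 .$$
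Integrate from $p^S$, where $F=0$. □

The next lemma hides a small world among many copies of its response. Let $(\mu_0,A_0)$ be a linear world in $\mathbb R^n$, with associated $V_0,H_0,p_0^S$. Put $\mathcal K_1=\{0\}$ and
$$\mathcal K_t=\operatorname{span}\{A_0^j\mu_0:0\le j\le t-2\},\qquad G_t=\min_{\mathcal K_t}V_0-\min V_0 .$$

Identify $\mathbb R^{nN}$ with the $n\times N$ matrices. The *replicated world* has response $x\mapsto A_0x$ and fundamental $\mu_0e_1^\top$. Its loss is a sum over columns, so its minimiser is $x^S=p_0^Se_1^\top$ and its minimum is $\min V_0$. The learner faces this world in coordinates $p=Q^\top x$, where $Q$ is Haar distributed on $O(nN)$. Replication and rotation preserve the norm, monotonicity, asymmetry, normality and spectrum of $A_0$.

**Lemma A.2 (Hidden copy).** *For every learner, noise level and round $t$, averaging over $Q$,*
$$\mathbb EV(p_t)-\min V\ge(1-nt/N)\,G_t .$$

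*Proof.* A learner can add noise itself, and we may condition on its randomness. So assume that it is deterministic and that there is no noise. Write $x_t=Qp_t$, so that $Qy_t=\mu_0e_1^\top-A_0x_t$.

**Step 1 (new directions are random).** Reveal $Q$ gradually. In round $t$, reveal the image of $p_t$, and then the preimage of $\mu_0e_1^\top-A_0x_t$. Each queried vector is determined by earlier answers. By invariance of Haar measure, $Q$ remains conditionally uniform among the orthogonal maps consistent with those answers.

Let $\mathcal S_t=\operatorname{span}\{x_s,Qy_s:s<t\}$. Whether $x_t\in\mathcal S_t$ is determined by the past.

- If $x_t\notin\mathcal S_t$, the direction $\xi$ of its projection on $\mathcal S_t^\perp$ is conditionally uniform. Set $Z_t=\chi\xi+Z'$. Here $\chi$ is a fresh chi variable with $\dim\mathcal S_t^\perp$ degrees of freedom, and $Z'$ is a fresh standard Gaussian in $\mathcal S_t$.
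- Otherwise let $Z_t$ be a fresh standard Gaussian matrix.

In both cases $Z_t$ is standard Gaussian given the past, and $x_t\in\mathcal S_t+\mathbb RZ_t$. In particular the $Z_t$ are i.i.d.

**Step 2 (confinement).** Let $\mathcal R_t\subset\mathbb R^N$ be the span of the rows of $Z_1,\dots,Z_t$. Let $\mathcal E_t$ be the space of matrices whose rows lie in $\mathcal R_t$. Left multiplication by $A_0$ preserves $\mathcal E_t$, and $\mu_0-A_0\mathcal K_s\subset\mathcal K_{s+1}$. By induction,
$$x_t\in k_te_1^\top+\mathcal E_t\qquad\text{for some }k_t\in\mathcal K_t .$$

**Step 3 (projection).** Let $w$ be the projection of $e_1$ on $\mathcal R_t^\perp$. Then $(x_t-x^S)w=|w|^2(k_t-p_0^S)$. For $w\ne0$,
$$V(p_t)-\min V=\|H_0^{1/2}(x_t-x^S)\|_F^2\ge\frac{|H_0^{1/2}(x_t-x^S)w|^2}{|w|^2}\ge|w|^2G_t .$$
The subspace $\mathcal R_t$ has a rotation-invariant law and dimension at most $nt$. Hence $\mathbb E|w|^2\ge1-nt/N$. □

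## B What monotonicity concedes: proofs

### B.1 Proof of Lemma 3.1

Put
$$X(p)=\beta(p-\mu)+\Phi(p),\qquad Y(p)=\beta(p-\mu)-\Phi(p),\qquad a_\pm=\frac{1\pm\beta}{2}.$$
Then
$$V=a_+|X|^2+a_-|Y|^2, \tag{B.1}$$
because both sides equal $\alpha|p-\mu|^2+2\alpha\langle p-\mu,\Phi\rangle+|\Phi|^2$.

The equation for $p^\circ$ is $X(p^\circ)=0$. The map $X$ is Lipschitz and $\beta$-strongly monotone, so $p\mapsto p-sX(p)$ is a contraction for small $s>0$. Hence the root exists and is unique. Pairing $X(p^\circ)=0$ with $p^\circ$ gives $|p^\circ|\le|\mu|\le1$.

For increments between any two forecasts,
$$|\Delta X|^2-|\Delta Y|^2=4\beta\langle\Delta p,\Delta\Phi\rangle\ge0 .$$
So $|Y(p^\circ)|\le|X(p)|+|Y(p)|$ for every $p$. By Cauchy–Schwarz and (B.1),
$$V(p^\circ)=a_-|Y(p^\circ)|^2\le a_-\Big(\frac1{a_+}+\frac1{a_-}\Big)V(p)=\frac{V(p)}{a_+}.\qquad\square$$

### B.2 Proof of Theorem 3.2

**(i)** Publish $0$ for $n=\lceil T^{2/3}\rceil$ rounds and let $\hat\mu$ be the mean outcome. Then $D:=\mathbb E|\hat\mu-\mu|^2=\nu^2/n$. If $\mu$ is known, take $\hat\mu=\mu$ and $n=D=0$.

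Restart the clock at $p_1=0$. With $\Pi_R$ the projection on the ball of radius $R$, run
$$p_{t+1}=\Pi_1\Big(p_t-\frac{2z_t}{\beta(t+1)}\Big),\qquad z_t=\beta p_t+(1-\beta)\hat\mu-y_t .$$
Here $z_t=X(p_t)+(1-\beta)(\hat\mu-\mu)-\eta_t$, so $\mathbb E|z_t|^2\le C$.

Let $u_t=\mathbb E|p_t-p^\circ|^2$. Strong monotonicity and the inequality $2xy\le\beta x^2+y^2/\beta$ give
$$u_{t+1}\le\frac{t-1}{t+1}u_t+\frac{2D}{\beta^2(t+1)}+\frac{C}{(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing yields $u_t\le D/\beta^2+C/t$.

On the unit ball $V$ is Lipschitz, with a constant depending only on $L$. The total expected loss is therefore at most $TV(p^\circ)+C(n+\sqrt T+T\sqrt D)$. Apply Lemma 3.1.

**(ii)** Take
$$\mu_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad A_0=\beta\begin{pmatrix}1&-2\\0&1\end{pmatrix}.$$
Then $A_0+A_0^\top\succeq0$ and $\|A_0\|\le3$. By (B.1),
$$V_0(x,v)=\alpha\big[a_+(2x-2v-1)^2+a_+(2v)^2+a_-(2v-1)^2\big].$$
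Its minimum is $\alpha a_+a_-=\alpha(1-\alpha)/4$.

Since $\mu_0$ is an eigenvector, $\mathcal K_t$ is the line $v=0$ for all $t\ge2$. The minimum on that line is $\alpha a_-$. Thus $G_t=(1/a_+-1)\min V\le\min V$ for $t\ge2$.

A learner that knows $\mu$ can be simulated with one extra noiseless round at $0$. Lemma A.2 with $n=2$ and $N=d/2$ then gives
$$\mathbb EV(p_t)\ge\Big(\frac1{a_+}-\frac{4(t+1)}{d}\Big)\min V .$$
Sum over $t$, and choose a rotation for which the sum is at least its average. □

## C What reciprocity adds: proofs

### C.1 The upper bound in Theorem 4.1

On the ball of radius $3$, $F$ is Lipschitz with constant $\Lambda=(1+L)^2+M(4+3L)$. Hence $V(p)-\min V\le\Lambda|p-p^S|^2$ there. Put
$$\theta=\sqrt{1-m^2/\Lambda^2},\qquad\tau=\frac{1+\theta}{2},\qquad\epsilon_k=\tau^k,\qquad n_k=\max\{1,\lceil\nu^2/\epsilon_k^4\rceil\}.$$

**The learner.** Start at $x_0=0$. Run the following stages, for $k=0,1,\dots$, until time $T$.

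1. Publish $0$ until this step has used $\max\{1,\lceil\nu^2/\epsilon_k^2\rceil\}$ rounds over all stages so far. Let $\hat\mu$ be the mean of those outcomes.
2. Publish $x_k$ for $n_k$ rounds, with mean outcome $\bar y$. Set $\hat r=x_k-\bar y$ and $\hat b=\Pi_B(\alpha\hat r+(1-\alpha)(\hat\mu-\bar y))$.
3. Estimate $J^\top b$ in one of two ways.
   - *Echo, if $\epsilon_k\ge\delta$.* Publish $x_k+\epsilon_k\hat b/B$ for $n_k$ rounds, with mean outcome $\bar y'$. Set $w=B(\bar y-\bar y')/\epsilon_k$.
   - *Sweep, if $\epsilon_k<\delta$.* Draw a uniformly random orthonormal basis $u_1,\dots,u_d$. Publish each of $x_k\pm\epsilon_ku_i$ for $n_k$ rounds, with mean outcomes $\bar y_i^\pm$. Set $w=\sum_iu_i\langle\hat b,\bar y_i^--\bar y_i^+\rangle/(2\epsilon_k)$.
4. Set $x_{k+1}=\Pi_2\big(x_k-(m/\Lambda^2)(\alpha\hat r+w)\big)$.

**Step 1 (gradient error).** Write $\|\cdot\|_2=(\mathbb E|\cdot|^2)^{1/2}$, drop the index $k$, and evaluate $r,b,J,F$ at $x$. A mean of $n$ noise vectors has $L^2$ norm at most $\epsilon^2$, and $\|\hat\mu-\mu\|_2\le\epsilon$. Hence $\|\hat r-r\|_2\le\epsilon$ and $\|\hat b-b\|_2\le2\epsilon$.

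In an echo, Taylor's theorem gives $\|w-J\hat b\|_2\le BM\epsilon/2+2B\epsilon$. Also $|J\hat b-J^\top\hat b|\le\delta B\le\epsilon B$.

In a sweep, condition on $x$ and $\hat b$, and define
$$h(u)=\frac{\langle\hat b,\Phi(x+\epsilon u)-\Phi(x-\epsilon u)\rangle}{2\epsilon}-\langle J^\top\hat b,u\rangle .$$
This function is odd, and $|\nabla h|\le MB\epsilon$ on the unit sphere. The spherical Poincaré inequality states that $\operatorname{Var}h\le\mathbb E|\nabla h|^2/(d-1)$. It gives $\mathbb E\sum_ih(u_i)^2\le2(MB\epsilon)^2$. Now $w-J^\top\hat b$ equals $\sum_ih(u_i)u_i$ plus a noise term of mean square at most $dB^2\sigma^2/(2n\epsilon^2)\le B^2\epsilon^2$.

Since $\|J\|\le L$, in both cases $\|\alpha\hat r+w-F\|_2\le C\epsilon$.

**Step 2 (contraction).** By (2.2) and $|F(p)|\le\Lambda|p-p^S|$, a step with the exact $F$ multiplies the distance to $p^S$ by at most $\theta$. The projection does not increase it, by Lemma A.1(i). So
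$$\|x_{k+1}-p^S\|_2\le\theta\|x_k-p^S\|_2+C\tau^k .$$
As $\tau>\theta$, we get $\|x_k-p^S\|_2\le C\epsilon_k$. Each round in items 2 and 3 of stage $k$ therefore has expected regret at most $C\epsilon_k^2$.

**Step 3 (summation).** Stage lengths are deterministic, and $n_k\le1+\nu^2/\epsilon_k^4$. For $s\ge0$, two geometric series give
$$\sum_k\min\{T\epsilon_k^2,\ s/\epsilon_k^2\}\le C\sqrt{sT}.$$
Items 2 and 3 of the echo stages cost at most
$$C\sum_k\epsilon_k^2\min\{T,2n_k\}\le C(1+\nu\sqrt T).$$
In the sweep stages they cost at most
$$C\sum_{\epsilon_k<\delta}\epsilon_k^2\min\{T,(2d+1)n_k\}\le C\min\{\delta^2T,\ \delta^2d+\nu\sqrt{dT}\}.$$

Each round of item 1 costs at most $1$. If stage $k\ge1$ begins, then $\nu^2/\epsilon_{k-1}^4\le T$, so item 1 uses at most $1+\nu\sqrt T/\tau^2$ rounds through that stage. If only stage $0$ begins, it uses at most $\min\{T,1+\nu^2\}\le1+\nu\sqrt T$ rounds.

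Finally, all forecasts have norm at most $3$, which also gives $S_T\le CT$. □

### C.2 The lower bound in Theorem 4.1

We prove four lower bounds, each up to a constant:
$$\text{(a) }1,\qquad\text{(b) }\min\{T,\nu\sqrt T\},\qquad\text{(c) }\min\{\delta^2T,\nu\sqrt{dT}\},\qquad\text{(d) }\delta^2\min\{T,d\}.$$
Their sum is at least the rate in the theorem.

For (a), take $\Phi=0$ and $\mu=\pm e$, where $e$ is the first basis vector. The first round has average regret at least $\alpha$.

**Two families.** For $j\in\{0,1\}$ and $u\perp e$ with $U:=|u|\le1/2$, let
$$A_u=I+eu^\top+j\,ue^\top,\qquad\mu_u=\tfrac12e+j\,\bar xu,\qquad\bar x=\frac{\alpha}{1+3\alpha}.$$
These are linear worlds of asymmetry $(1-j)U$. At $p=xe+v$ with $v\perp e$, the mean outcome is
$$\tfrac12e-p-\langle u,v\rangle e-j(x-\bar x)u. \tag{C.1}$$
At $\bar p=\bar xe$ it does not depend on $u$.

Put $b_0=(1-\alpha)\bar x/2>0$. At $\bar p$ we have $\alpha r=-b_0e$ and $b=b_0(e+2ju)$. Therefore
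$$F(\bar p)=(1+2j)b_0u+2jb_0U^2e .$$
Now $p^S=\bar p-H^{-1}F(\bar p)$, and $H=(1+3\alpha)I+O(U)$ in operator norm. The matrix $H$ preserves $\operatorname{span}(e,u)$, and its entries in the basis $(e,u/U)$ depend on $u$ only through $U$. So there is $U_0=U_0(\alpha)\le1/2$ such that, for $0<U\le U_0$,
$$|p^S-\bar p|\le CU,\qquad\text{the projection of }p^S\text{ on }e^\perp\text{ is }-\kappa u,\qquad\kappa=\kappa(U,j)\ge c>0. \tag{C.2}$$

**Bounds (b) and (c).** We may assume $\nu>0$, and $\delta>0$ for (c). Choose
$$\text{(b): } j=1,\ \ U^2=\min\{U_0^2,\ c_0\nu/\sqrt T\};\qquad\text{(c): } j=0,\ \ U^2=\min\{U_0^2,\ \delta^2,\ c_0\nu\sqrt{d/T}\},$$
with $c_0$ fixed below. Draw $u$ uniformly from $\{\pm\epsilon\}^{d-1}$, where $(d-1)\epsilon^2=U^2$. Let $\bar S$ be the average regret. As $\delta\le2L$, it suffices to show $\bar S\ge cTU^2$.

Suppose $\bar S\le TU^2$, since otherwise we are done. By Lemma A.1(ii) and (C.2), on average over $u$,
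$$\sum_t\mathbb E_u|p_t-\bar p|^2\le C_1TU^2,$$
where $C_1$ does not depend on $c_0$.

Let $u^i$ be $u$ with coordinate $i$ reversed, and let $P_u$ be the law of the transcript. The chain rule and (C.1) give
$$\mathrm{KL}(P_u\|P_{u^i})=\frac{2\epsilon^2}{\sigma^2}\sum_t\mathbb E_u\big[v_{t,i}^2+j(x_t-\bar x)^2\big].$$
Its average over $u$ and $i$ is at most
$$\frac{2C_1TU^4}{\sigma^2(d-1)^{2-j}}\le8C_1c_0^2 .$$
Take $c_0^2=1/(16C_1)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Pairing $u$ with $u^i$, the event $v_{t,i}u_i\ge0$ has average probability at least $1/4$, for each $t$. On that event coordinate $i$ misses its target by at least $\kappa\epsilon$. Hence $\bar S\ge\alpha\kappa^2TU^2/4$.

**Bound (d).** For $d<8$ it follows from (a). Otherwise take $\delta>0$, and apply Lemma A.2 to the two-dimensional world with $j=0$ and $U=\min\{\delta,U_0\}$, using $N=\lfloor d/2\rfloor$ copies. If $d$ is odd, add a coordinate on which $\mu$ and $A$ vanish. That coordinate gives no information and can only add loss.

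Here $\mathcal K_t\subset\mathbb Re$, so $G_t\ge\alpha\kappa^2U^2$ by (C.2). Each round $t\le N/4$ therefore costs at least $\alpha\kappa^2U^2/2$ on average. □

## D Which worlds can be steered: proofs

Let $\omega$ be the spectral measure of $\mu$ under the normal matrix $A$. It is supported on $K$, is invariant under conjugation, and has mass $|\mu|^2$. By Lemma A.1(ii), $H=q(A)$ and $p^S=f(A)\mu$. So
$$V(g(A)\mu)-\min V=\int q\,|g-f|^2\,d\omega. \tag{D.1}$$

Allowing complex coefficients does not change $\Gamma$. Indeed, since $f(\bar z)=\overline{f(z)}$, replacing $g(z)$ by $\frac12\big(g(z)+\overline{g(\bar z)}\big)$ does not increase the maximal error.

Write $E_T$ for the right-hand side of Theorem 5.1(i).

**(i), upper bound.** After an arbitrarily small perturbation, $\deg g_t=t-2$ for all $t\ge2$. Publish $g_t(A)\mu$ in round $t$. This is feasible: round $1$ reveals $\mu$, and if $\mu,\dots,A^{t-2}\mu$ are known, round $t$ reveals $Ag_t(A)\mu$ and hence $A^{t-1}\mu$. By (D.1), $R_T(K,0)\le E_T$.

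**(i), lower bound.** Consider
$$\Psi(\omega,g_1,\dots,g_T)=\sum_t\int q|g_t-f|^2d\omega .$$
It is convex and continuous in the polynomials. It is affine and continuous in $\omega$, on the weakly compact convex set of conjugation-invariant probability measures on $K$. Under these conditions Sion's minimax theorem allows the infimum and supremum to be exchanged, so $\sup_\omega\inf_g\Psi=E_T$.

Choose $\omega$ with $\inf_g\Psi\ge E_T-\epsilon$. The function $\Psi$ depends on $\omega$ through finitely many integrals of continuous, conjugation-invariant functions. By Carathéodory's theorem and symmetrisation, we may take $\omega$ finitely supported.

Build $A_0$ from a $1\times1$ block for each real atom and a block $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$ for each pair $x\pm iy$. Give $\mu_0$, in each block, a squared norm equal to the corresponding mass. Its spectral measure is then $\omega$, and (D.1) gives $\sum_tG_t\ge E_T-\epsilon$.

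Apply Lemma A.2, let $N\to\infty$, and then let $\epsilon\to0$. This proves $R_T(K,\nu)\ge E_T$ for every $\nu$.

**(ii)** Averaging the $g_t$ and using convexity gives $E_T\ge T\,\Gamma(K)$.

Conversely, fix $g(z)=\sum_{j\le k}c_jz^j$ with $\max_Kq|g-f|^2\le\Gamma+\epsilon$, and let $n=\lceil\sqrt T\rceil$. Publish $0$ for $n$ rounds and call the mean outcome $v_0$. For $j<k$, publish $v_j$ for $n$ rounds and set $v_{j+1}=v_0-\bar y_j$, where $\bar y_j$ is the mean outcome.

Then $v_{j+1}-A^{j+1}\mu$ equals $A(v_j-A^j\mu)$ plus a difference of two noise means. So $\|v_j-A^j\mu\|_2\le C/\sqrt n$, where $C$ depends on $(K,g,\nu)$ and not on $d$. Publishing $\sum_jc_jv_j$ from then on gives
$$S_T\le Cn+T\big(\sqrt{\Gamma+\epsilon}+C/\sqrt n\big)^2 .$$
Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$.

**(iii)** Lavrentiev's theorem states that if a compact set has empty interior and connected complement, then every continuous function on it is a uniform limit of polynomials. For such $K$ we get $\Gamma(K)=0$.

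Suppose either condition fails. Then there is a nonempty bounded connected open set $\Omega$ with $\partial\Omega\subset K$: take a disc inside $K$, or a bounded component of its complement.

Assume that $\Gamma(K)=0$. Since $q\ge\alpha$ on $K$, there are polynomials $g_n\to f$ uniformly on $\partial\Omega$. By the maximum principle, $(1+z)g_n$ converges uniformly on $\overline\Omega$ to a function $h$ that is holomorphic in $\Omega$. Its boundary values are
$$h(z)=(1+z)f(z)=\frac{\alpha|1+z|^2}{q(z)},$$
which are real. The harmonic function $\operatorname{Im}h$ therefore vanishes, and $h$ is constant.

It follows that $|z|=\kappa|1+z|$ on $\partial\Omega$, for some $\kappa\in[0,1)$. This locus is either the point $0$ or a circle through the negative number $-\kappa/(1+\kappa)$. Its intersection $\Sigma$ with the closed right half-plane is thus a point or a proper arc, and $\partial\Omega\subset\Sigma$.

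The set $\mathbb C\setminus\Sigma$ is connected and unbounded, and it misses $\partial\Omega$. Hence it misses $\Omega$. This forces $\Omega\subset\Sigma$, which is impossible for a nonempty open set. So $\Gamma(K)>0$.

**(iv)** Write $z=\gamma+\rho\zeta$ with $|\zeta|=1$, and set
$$Q_\pm=\sqrt{q(\gamma\pm\rho)},\qquad u=\frac{Q_++Q_-}{2},\qquad v=\frac{Q_+-Q_-}{2}.$$
Both $q(z)$ and $|u+v\zeta|^2$ are affine in $\operatorname{Re}\zeta$, and they agree at $\zeta=\pm1$. So they are equal. With $x=-v/u\in(-1,1)$,
$$(u+v\zeta)f=\frac{\alpha((1+\gamma)\zeta+\rho)}{u\zeta+v}=\text{const}+\frac{c_1}{\zeta-x},\qquad c_1=\frac{\alpha(\rho u-(1+\gamma)v)}{u^2}.$$
As $u>|v|$, the functions $(u+v\zeta)g$ are dense in the disc algebra. Hence $\sqrt\Gamma$ is $|c_1|$ times the uniform distance, on the unit circle, from $1/(\zeta-x)$ to that algebra.

That distance is $1/(1-x^2)$. Subtracting the constant $x/(1-x^2)$ leaves a function of exactly this modulus. For the lower bound, multiply any error by the unimodular factor $(\zeta-x)/(1-x\zeta)$ and apply the maximum principle at $\zeta=x$.

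Therefore
$$\sqrt\Gamma=\frac{\alpha|\rho u-(1+\gamma)v|}{u^2-v^2}=\frac\alpha2\left|\frac{1+\gamma+\rho}{Q_+}-\frac{1+\gamma-\rho}{Q_-}\right| .\qquad\square$$
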